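# A CEILING ON BIAS REDUCTION BY PREWHITENING FOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much bias can be removed by repeating the prewhitening step of Su and Ullah (2008). We allow any fixed number $k$ of local linear stages at an interior point, with a compactly supported product kernel and deterministic, nonincreasing bandwidths ending at $h$. If the design and conditional densities have Hölder smoothness $s$, the worst-case bias is never $o(h^{2s+2})$, even for a quadratic quantile function and a uniform design. With a smooth kernel and a smooth quantile function, every order below $2s+2$ is attainable, and under geometric mixing the local linear variance is preserved. In the same setting with $s\le1$, we find the worst-case bias for each choice of bandwidths. For Lipschitz densities the best order is $3$ with two stages and $4-2/(2k-3)$ with $k\ge3$ stages.

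*Key words and phrases:* Bias reduction, boosting, local linear quantile regression, lower bound, prewhitening estimator, saturation.

## 1. Introduction

The idea of correcting a smoother by smoothing its residuals goes back at least to the twicing of Tukey (1977). Later work falls into three groups. Additive corrections are studied by Choi, Hall and Rousson (2000), Bühlmann and Yu (2003), Di Marzio and Taylor (2008), and Park, Lee and Ha (2009). Multiplicative corrections are studied by Linton and Nielsen (1994), Jones, Linton and Nielsen (1995) and, with an oversmoothed pilot, Hengartner, Matzner-Løber, Rouvière and Burr (2009). Corrections on a decreasing sequence of scales are used in scattered data approximation; see Floater and Iske (1996) and Abas and Sharon (2025).

Su and Ullah (2008) introduced a multiplicative correction for conditional quantiles. They divide the responses by an oversmoothed local linear quantile fit and then fit again. Assuming Lipschitz densities and a Lipschitz second derivative of the quantile function, they obtain a centered normal limit with the variance of the one-stage estimator. With $d$ covariates their rate comes arbitrarily close to $n^{-3/(d+6)}$, which corresponds to a bias of order three.

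One would expect further stages to give further gains when the quantile function is smooth. In mean regression, Park, Lee and Ha (2009) show that each round of kernel boosting gains two orders, provided the regression function and design density are smooth enough. The error density plays no role there. In quantile regression, Guerre and Sabbah (2012) show that a Lipschitz conditional density does not prevent local polynomials from having bias of any order.

In this paper we show that the expectation is false. If the densities have smoothness $s$, no fixed number of prewhitening stages with deterministic, nonincreasing bandwidths has worst-case bias of order higher than $2s+2$. This ceiling is sharp for smooth kernels and smooth quantile functions. With a smooth kernel and the Lipschitz densities of Su and Ullah, their exponent is the best possible for two stages, and all further stages together gain less than one order.

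Our results differ from those for mean regression in three ways. First, the obstruction comes from the check loss, and it is present under a uniform design. Second, it is invisible in the leading term of the Bahadur representation, since our example leaves the conditional density unchanged along the quantile curve. Third, oversmoothing the pilot is needed for the bias and not only for the variance. For $s\le1$, stages with comparable bandwidths stall at order $2+s$, whereas the best scheme with three or more stages oversmooths the first by a power of $n$.

Section 2 defines the estimators and states the results. Section 3 describes the distributions behind the lower bounds. The proofs are in Section 4.

## 2. Multistage Prewhitening Estimation

### 2.1. The $k$-stage estimator

We observe $\{(Y_t,X_t),\,t=1,\dots,n\}$ with $Y_t>0$ and $X_t\in\mathbb R^d$. Write $f_X$ for the density of $X_t$, and $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution function and density of $Y_t$. Fix $\tau\in(0,1)$, let $q(x)$ be the conditional $\tau$-quantile, and put $\rho_\tau(z)=z\{\tau-1(z\le0)\}$. The target is $q(x_0)$.

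Given a kernel $K$ and bandwidths $h_1\ge\dots\ge h_k$, the estimator is computed as follows.

1. *Set $\widehat q_0\equiv1$.*
2. *For $j=1,\dots,k$, set $\widehat q_j(x)=\widehat\beta_0$, where $(\widehat\beta_0,\widehat\beta_1)$ minimizes*

$$
\frac1n\sum_{t=1}^n\rho_\tau\Big(\frac{Y_t\,\widehat q_{j-1}(x)}{\widehat q_{j-1}(X_t)}-\beta_0-\beta_1'(X_t-x)\Big)K\Big(\frac{X_t-x}{h_j}\Big).\tag{2.1}
$$

Thus $\widehat q_1$ is the local linear estimator of Yu and Jones (1998), and $\widehat q_2$ is the estimator of Su and Ullah (2008). Any minimizer may be used. The pilot values needed for $\widehat q_k(x_0)$ are positive with probability tending to one, and otherwise the estimator may be defined arbitrarily.

Let $p_0\equiv1,p_1,\dots,p_k$ be the nonrandom functions obtained by replacing each average in (2.1) by an expectation. We subtract the loss at $\beta=0$ inside the expectation, so no moment condition is needed. We call

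$$
b_n=p_k(x_0)-q(x_0)
$$

the *bias*. Theorem 2.1 shows that it is the correct centering for the estimation error.

**Remark 1.** The source of the ceiling can be described informally. As $x$ moves a distance $h_k$, the first-stage fitted line tilts and sweeps a vertical distance of about $h_1h_k$ within its window. A ripple of this width in the conditional density is therefore copied into the pilot, as a spike of width $h_k$ and height $(h_1h_k)^{1+s}$. Later stages average over windows of width at least $h_k$, so a slightly narrower spike survives all of them.

### 2.2. Asymptotic theory

For $s>0$, let $\mathcal H^s$ denote the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded, those of highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $\mathcal H^1$ is the Lipschitz class. *Smooth* means infinitely differentiable.

**(A1)** (i) The process is strictly stationary and $\alpha$-mixing, with $\alpha(i)\le e^{-ci}$ for some $c>0$. The densities of $(X_1,X_{1+i})$ are bounded uniformly in $i\ge1$.

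(ii) The densities $f_X$ and $f$ are positive and belong to $\mathcal H^s$ on neighborhoods of $x_0$ and $(q(x_0),x_0)$, respectively.

(iii) The function $q$ is smooth near $x_0$.

**(A2)** $K(u)=\prod_{i=1}^d\kappa(u_i)$, where $\kappa$ is a symmetric Lipschitz density supported in $[-1,1]$. We write $\mu_2=\int u^2\kappa(u)du$.

**(A3)** The number $k$ is fixed. The bandwidths $h_1\ge\dots\ge h_k$ are nonrandom, $h_1\log n\to0$, and $nh_k^d/(\log n)^6\to\infty$.

Let $\mathcal P_s$ be the class of processes satisfying A1. Assumptions A1(i) and A1(iii) are stronger than their counterparts in Su and Ullah (2008). This restricts our positive results and strengthens our lower bounds. For $s=1$, our examples satisfy all of their assumptions on the data. Every statement below also holds along any subsequence of sample sizes.

We begin with the limit distribution. Put $\sigma^2=\tau(1-\tau)/[f(q(x_0)|x_0)^2f_X(x_0)]$, and let $\mathcal F$ denote the Fourier transform.

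**Theorem 2.1.** *Suppose that* A1–A3 *hold and $h_k/h_j\to\varrho_j\in[0,1]$ for each $j$. Then*

$$
\sqrt{nh_k^d}\,\{\widehat q_k(x_0)-q(x_0)-b_n\}\xrightarrow{d}N\Big(0,\sigma^2\int L^2\Big),
$$

*where $\mathcal FL(v)=1-\prod_{j:\varrho_j>0}\{1-\mathcal FK(v/\varrho_j)\}$.*

The variance is positive because $\int L=1$. If $h_k/h_{k-1}\to0$, then $L=K$. If also $nh_k^db_n^2\to0$, we obtain the conclusion of Su and Ullah's main theorem:

$$
\sqrt{nh_k^d}\,\{\widehat q_k(x_0)-q(x_0)\}\xrightarrow{d}N\Big(0,\sigma^2\int K^2\Big).\tag{2.2}
$$

The question is therefore how small $b_n$ can be made. The next theorem is our main result.

**Theorem 2.2.** *Let $s>0$.*

(i) *For any $k$, kernel and bandwidths satisfying* A2–A3, *there is an i.i.d. process in $\mathcal P_s$, with uniform design and quadratic $q$, such that*

$$
\limsup_{n\to\infty}\frac{|b_n|}{(h_1h_k)^{1+s}}>0.
$$

*In particular, $b_n\ne o(h_k^{2s+2})$.*

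(ii) *Let $K$ be smooth and satisfy* A2. *For each $\gamma<2s+2$ there are $k$ and exponents $0<a_1\le\dots\le a_{k-1}<a_k=1$ such that, with $h_j=h_k^{a_j}$ and $h_k\to0$, we have $b_n=O(h_k^\gamma)$ for every process in $\mathcal P_s$.*

For $s\le1$ we can identify the worst-case bias of every scheme. Define

$$
B_n=B_{1n}+B_{2n},\qquad B_{1n}=h_1^{2+s}\prod_{j=2}^k\Big(\frac{h_j}{h_1}\Big)^2,\qquad B_{2n}=(h_1h_k)^{1+s}.
$$

**Theorem 2.3.** *Let $0<s\le1$ and $k\ge2$, and suppose that* A2–A3 *hold with $K$ smooth. Then $b_n=O(B_n)$ for every process in $\mathcal P_s$. Moreover, $\limsup_n|b_n|/B_n>0$ for some i.i.d. process in $\mathcal P_s$ with quadratic $q$.*

Minimizing $B_n$ for given $h_k$ leads to the orders

$$
\gamma_2=2+s,\qquad \gamma_k=2s+2-\frac{s(s+1)}{2k-3}\quad(k\ge3).\tag{2.3}
$$

For $k\ge3$ this order is attained by $h_2=\dots=h_k=h$ and $h_1=h^{1-s/(2k-3)}$. To express the results as rates, put $\pi(\gamma)=\gamma/(2\gamma+d)$.

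**Corollary 2.4.** *Consider kernels and bandwidths satisfying* A2–A3.

(i) *Let $s>0$. For every $k$, kernel and choice of bandwidths, some i.i.d. process in $\mathcal P_s$ has*

$$
\widehat q_k(x_0)-q(x_0)\ne o_P\big(n^{-\pi(2s+2)}\big).
$$

*Conversely, if $K$ is smooth and $0<a<\pi(2s+2)$, there are $k$ and bandwidths with $\sqrt{nh_k^d}=n^a$ for which* (2.2) *holds for every process in $\mathcal P_s$.*

(ii) *Let $0<s\le1$, let $K$ be smooth, and fix $k\ge2$. Both statements in* (i) *hold for this $k$ with $\gamma_k$ in place of $2s+2$.*

Table 1. Best bias orders and rate exponents for Lipschitz densities and a smooth kernel.

| Stages $k$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| Bias order | 3 | 10/3 | 18/5 | 26/7 | 4 |
| Rate exponent, $d=1$ | 3/7 | 10/23 | 18/41 | 26/59 | 4/9 |

**Remark 2.** In the setting of Theorem 2.3 with $h_k/h_{k-1}\to0$, (2.2) holds throughout $\mathcal P_s$ if and only if $nh_k^dB_n^2\to0$. For $k=2$ and $s=1$ this reads $nh_2^{d+4}h_1^2\to0$, whereas Su and Ullah assume $nh_2^dh_1^6\to0$. If all bandwidths are of the same order $h$, as in twicing and boosting, then $B_n\asymp h^{2+s}$ for every $k\ge2$.

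**Remark 3.** The ceiling is a limitation of prewhitening and is not a minimax bound over all estimators. It also requires finite $s$: when both densities are smooth, Lemma 4.2(a) gives $b_n=O(h_1^2\cdots h_k^2)$. The unfavorable distributions depend on the bandwidth sequences but do not vary with $n$. We do not treat data-driven bandwidths or growing $k$, and for $s>1$ we do not determine the best order for each separate $k$.

## 3. Least Favorable Data Generating Processes

The lower bounds use three i.i.d. data generating processes (DGPs). We describe them for $d=1$ and $x_0=0$. For $d>1$, append independent uniform covariates that are unrelated to the response. In each DGP, $q(z)=1+z^2$.

Let $G$ be a smooth distribution function whose density is supported in $[-1/2,1/2]$, with $G(u)=\tau+u$ near $0$.

**DGP 1.** $X$ is uniform on $[-1,1]$ and $F(y|z)=G(y-q(z))$.

The other two DGPs superimpose perturbations on widely separated scales, following the classical gliding hump method. Choose smooth functions $\varphi,\chi:\mathbb R\to[0,1]$ such that

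- $\varphi$ is supported in $[-1,1]$ and $\varphi(0)=1$;
- $\chi$ has compact support in $(0,1)\setminus\{\sqrt{\mu_2}\}$ and $c_1=\int\kappa\chi>0$.

Take $c_0\in(0,1]$ with $|u^2-\mu_2|\ge2c_0$ on the support of $\chi$, and let $\delta\in(0,c_0]$. For sample sizes $n_1<n_2<\cdots$, put

$$
H_i=h_1(n_i),\qquad \eta_i=\delta\,h_1(n_i)h_k(n_i).
$$

We take $n_1$ large and the sequence so sparse that $H_{i+1}\le\eta_i$. Then $H_{i+1}\le H_i^2$ and $\eta_{i+1}\le\eta_i^2$.

**DGP 2.** $X$ is uniform on $[-1,1]$ and $F(y|z)=G(y-q(z))+S(y,z)$, where

$$
S=\sum_iS_i,\qquad S_i(y,z)=\eta_i^{1+s}\,\varphi\Big(\frac{y-1-\mu_2H_i^2}{\eta_i}\Big)\chi\Big(\frac z{H_i}\Big).
$$

The $S_i$ have disjoint supports, and the $m$th derivatives of $\partial_yS_i$ are $O(\eta_i^{s-m})$. Hence $\partial_yS\in\mathcal H^s$. For large $n_1$, $|\partial_yS|<1$ and $S$ is supported where $G'(y-q(z))=1$, so $F$ is a conditional distribution function. Since $\eta_i\le c_0H_i^2$,

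$$
S_i(y,z)=0\quad\text{whenever}\quad|y-q(z)|<c_0H_i^2.\tag{3.1}
$$

Thus the $\tau$-quantile is still $q$, and $f(q(z)|z)=1$ as in DGP 1.

**DGP 3** (for $s\le1$). $F$ is as in DGP 1, and $f_X\propto1+w_0$ on $[-1,1]$, where

$$
w_0(z)=\sum_iH_i^s\,\omega(z/H_i).
$$

Here $\omega\ge0$ is smooth and compactly supported, and $\omega(y)=1-\cos y$ for $|y|\le k+1$.

Since $|\omega'(y)|\le C|y|$, we have $|w_0'(z)|\le C|z|\sum_{H_i\ge c|z|}H_i^{s-2}\le C|z|^{s-1}$ for $z\ne0$. Hence $w_0\in\mathcal H^s$. On $|z|\le(k+1)H_i$, the terms before the $i$th sum to $O(H_{i-1}^{s-2}H_i^2)$, and those after it sum to $O(H_{i+1}^s)$. Therefore, uniformly on that interval,

$$
w_0(z)=H_i^s\{1-\cos(z/H_i)\}+o(H_i^s).\tag{3.2}
$$

## 4. Proof of Theorems in Section 2

The positive constants $C,c$ do not depend on $n$, and all claims are for large $n$. We write $|\cdot|$ for the maximum norm and $D^m$ for any partial derivative of order $m$. By translation and scale equivariance we take $x_0=0$ and $q(0)=1$. Put

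$$
U(u)=(1,u')',\quad J=KU,\quad \Sigma=\int JU'=\operatorname{diag}(1,\mu_2,\dots,\mu_2),\quad \mathcal K_he(x)=\int K(u)e(x+hu)du.
$$

Let $Q_j=\{|x|\le(k-j+1)h_j\}$ and $Q_j^+=\{|x|\le(k-j+2)h_j\}$. Stage $j$ on $Q_j$ uses the previous stage only on $Q_j^+$, and $Q_j^+\subset Q_{j-1}$ for $j\ge2$. When discussing a single stage we write $h,Q,Q^+$.

Define

$$
g(\xi,z)=f_X(z)q(z)f(q(z)(1+\xi)|z),\qquad
\Gamma(\xi,z)=\int_0^\xi g(u,z)du=f_X(z)\{F(q(z)(1+\xi)|z)-\tau\}.
$$

Then $g\in\mathcal H^s$ near the origin and $g_0=g(0,0)>0$.

Let $r_j=q/p_j$. Because $\rho_\tau$ is positively homogeneous, $p_j(x)=p_{j-1}(x)\theta_0(x)$, where $\theta(x)=(\theta_0,\dots,\theta_d)'$ solves the first-order condition

$$
\Phi_x(\theta)\equiv\int J(u)\,\Gamma\Big(\frac{\theta'U(u)}{r(x+hu)}-1,\;x+hu\Big)du=0\tag{4.1}
$$

with $r=r_{j-1}$ and $h=h_j$. So a stage maps $r$ to $Tr=r/\theta_0$. We call

$$
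\xi_x(z)=\frac{\theta(x)'U((z-x)/h)}{r(z)}-1,\qquad x\in Q,\ z\in Q^+,
$$

the *residuals* of the stage. Note that $Tr(x)=1/\{1+\xi_x(x)\}$. We also use (4.1) with $g$ replaced by auxiliary functions.

**Lemma 4.1.** *Let $g$ be continuous near the origin with $g(0,0)=g_0>0$. There is $\epsilon_0>0$ such that, if $h\le\epsilon_0$ and $r$ is continuous with $|r-1|\le\epsilon_0$ on $Q^+$, then* (4.1) *has a unique root near $(1,0,\dots,0)'$, continuous in $x\in Q$. Furthermore:*

(i) *If $r$ is within $\Lambda$ of an affine function on $Q^+$, then $|\xi_x(z)|\le C\Lambda$ and $|Tr-1|\le C\Lambda$.*

(ii) *If $(\tilde g,\tilde r)$ is a second such pair with the same $g_0$, then, with $z=x+hu$,*

$$
|\theta(x)-\tilde\theta(x)|\le C\int K(u)\Big\{|r-\tilde r|(z)+|\Gamma-\tilde\Gamma|\big(\tilde\xi_x(z),z\big)\Big\}du.
$$

*The constants $C$ depend only on $K$, $k$ and $g_0$.*

**Proof.** The Jacobian of $\Phi_x$ is $\int JU'g/r$. On a small ball around $(1,0,\dots,0)'$, and for small $\epsilon_0$, it is as close to $g_0\Sigma$ as we wish. At the center, $\Phi_x=O(\epsilon_0)$. Hence $\theta\mapsto\theta-(g_0\Sigma)^{-1}\Phi_x(\theta)$ maps the ball into itself and is a contraction with factor $1/2$. This gives the root, its continuity, and the inequality

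$$
|\theta(x)-\theta|\le C|\Phi_x(\theta)|\quad\text{for every }\theta\text{ in the ball.}
$$

For (i) we may assume $\Lambda\le\epsilon_0$. Apply the inequality to the coefficients of the affine function in the variable $u$, for which $|\Phi_x(\theta)|\le C\Lambda$. For (ii), apply it to $\theta=\tilde\theta(x)$ and subtract $\tilde\Phi_x(\tilde\theta(x))=0$. ∎

For the true $g$, the population objective is convex and has a positive definite Hessian at this root. The root is therefore its unique minimizer. Apply Lemma 4.1(i) first with the tangent plane of $r_0=q$, and then with the constant $1$. By induction, $p_j$ is well defined on $Q_j$, and

$$
r_j-1=O(h_1^2)\ \text{ on }Q_j,\qquad \xi_x(z)=O(h_1^2)\ \text{ at every stage }j\ge1.\tag{4.2}
$$

**Lemma 4.2.** *Assume the conditions of Lemma* 4.1.

(a) *Let $g$ be smooth, $h\le\bar h\le1$ and $0<M\le1$. If $|D^m(r-1)|\le C_mM\bar h^{-m}$ on $Q^+$ for all $m\ge0$, then $|D^m(Tr-1)|\le C_m'M(h/\bar h)^2\bar h^{-m}$ on $Q$ for all $m\ge0$.*

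(b) *Let $K$ be smooth, and let $g$ be a polynomial in $\xi$ with coefficients continuous in $z$. Then $|D^m\theta_0|\le C_mh^{-m}$ on $Q$ for all $m\ge0$.*

**Proof.** (a) Put $\Lambda=M(h/\bar h)^2$ and write

$$
r(x+hu)=r(x)+h\nabla r(x)'u+\Lambda a(x,u),\qquad\theta=(r(x),h\nabla r(x)')'+\Lambda\vartheta.
$$

Taylor's formula gives $|D_x^ma|\le C\bar h^{-m}$, and $\vartheta(x)$ is bounded by Lemma 4.1(i). Equation (4.1) becomes

$$
\int J(u)\,\Lambda^{-1}\Gamma\Big(\Lambda\frac{\vartheta'U(u)-a(x,u)}{r(x+hu)},\,x+hu\Big)du=0.
$$

We have $\Lambda^{-1}\Gamma(\Lambda\xi,z)=\xi\int_0^1g(v\Lambda\xi,z)dv$. Thus, at the root, the left side has bounded derivatives of every order in $(x/\bar h,\vartheta)$. Its Jacobian in $\vartheta$ has a bounded inverse. Implicit differentiation gives $|D^m\vartheta|\le C\bar h^{-m}$. The claim follows from $Tr-1=-\Lambda\vartheta_0/\theta_0$ and $\theta_0=r+\Lambda\vartheta_0\ge1/2$.

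(b) Substitute $x=hv$ and $x+hu=hy$ in (4.1). Then $v$ enters only through $J(y-v)$ and $U(y-v)$. The left side therefore has bounded derivatives of every order in $(v,\theta)$, and we differentiate implicitly. ∎

**Proof of Theorem 2.2(i).** It suffices to treat $d=1$. With appended covariates, the one-dimensional root padded with zero slopes solves (4.1), because $K$ is a product of symmetric densities.

We compare DGP 2 with DGP 1, marking quantities for the latter by a tilde. Take $n=n_i$ with $i\to\infty$, and write $H=h_1$, $h=h_k$ and $\eta=\delta Hh$. In this proof $C$ does not depend on $\delta$. On $Q_1^+$ the terms $S_l$ with $l<i$ vanish, and those with $l>i$ sum to $o(\eta^{1+s})$.

*The first stage.* Under DGP 2, the population line $\ell_x$ fitted at $x\in Q_1$ solves

$$
\int J(u)\{\ell_x(z)-q(z)+S(\ell_x(z),z)\}du=0,\qquad z=x+Hu.
$$

Under DGP 1 the term $S$ is absent, and the solution is

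$$
\tilde\ell_x(z)=1+\mu_2H^2+2xz-x^2.
$$

Subtracting the two equations shows that $\ell_x-\tilde\ell_x=O(\eta^{1+s})=o(\eta)$ on the window. Their first coordinates give, uniformly on $Q_1$,

$$
p_1(x)-\tilde p_1(x)=-\int\kappa(u)S(\ell_x(z),z)du=-\eta^{1+s}\{\Omega(x)+o(1)\},\tag{4.3}
$$

where

$$
\Omega(x)=\int\kappa(y-x/H)\,\chi(y)\,\varphi\Big(\frac{2Hxy-x^2}{\eta}\Big)dy.
$$

We have $\Omega(0)=c_1$. For $x\ne0$ the last factor vanishes outside a $y$-interval of length $\eta/(H|x|)$. Hence $0\le\Omega(x)\le C\min(1,\delta h/|x|)$, and $\int\Omega^2\le C\delta h$. By the Cauchy–Schwarz inequality,

$$
\sup_x\mathcal K_{h_j}\Omega(x)\le C(\delta h/h_j)^{1/2}\le C\sqrt\delta\quad\text{for every }j.\tag{4.4}
$$

*The later stages.* The function $\tilde r_1=q/(q+\mu_2H^2)$ is within $CH^4$ of a constant on $Q_1$. By Lemma 4.1(i), all residuals of DGP 1 at stages $j\ge2$ are $O(H^4)$. By (3.1), $S_i$ then contributes nothing to $(\Gamma-\tilde\Gamma)(\tilde\xi_x(z),z)$, which is therefore $o(\eta^{1+s})$.

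Put $d_j=\log(p_j/\tilde p_j)$. Then $d_j-d_{j-1}=\log(\theta_0/\tilde\theta_0)$ and $|r_{j-1}-\tilde r_{j-1}|\le C|d_{j-1}|$. For $j\ge2$, Lemma 4.1(ii) gives, on $Q_j$,

$$
|d_j-d_{j-1}|\le C\mathcal K_{h_j}|d_{j-1}|+o(\eta^{1+s})
\le C\mathcal K_{h_j}|d_1|+C\sup_{Q_{j-1}}|d_{j-1}-d_1|+o(\eta^{1+s}).
$$

By (4.3), $d_1=-\eta^{1+s}\{\Omega+o(1)\}$. Induction and (4.4) now give $\sup_{Q_j}|d_j-d_1|\le\{C\sqrt\delta+o(1)\}\eta^{1+s}$. Consequently

$$
|d_k(0)|\ge\{c_1-C\sqrt\delta-o(1)\}\,\eta^{1+s}.
$$

Choose $\delta$ with $C\sqrt\delta<c_1/2$. The biases under the two DGPs then differ by at least $c(Hh)^{1+s}$ for all large $i$. One of the two DGPs therefore has $|b_{n_i}|\ge c(Hh)^{1+s}/2$ for infinitely many $i$. ∎

**Proof of Theorem 2.2(ii).** Choose $\epsilon>0$ with $(2s+2)/(1+2\epsilon)\ge\gamma$, and integers $m\ge1+s/2$ and $m'\ge(1+s)/\epsilon$. Use $m$ stages with bandwidth $H$, then $m'$ stages with bandwidth $H^{1+\epsilon}$, and a last stage with bandwidth $H^{1+2\epsilon}$. It suffices to show that $b_n=O(H^{2s+2})$.

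Let $\bar g$ be the Taylor polynomial of $g$ in $\xi$ alone at $\xi=0$. Let $\tilde g$ be its Taylor polynomial in $(\xi,z)$ at the origin. Both have degree $\lceil s\rceil-1$, so

$$
|\Gamma-\bar\Gamma|\le C|\xi|^{1+s},\qquad|\Gamma-\tilde\Gamma|\le C|\xi|(|\xi|+|z|)^s.\tag{4.5}
$$

Run the first $m$ stages from $q$ with each of $g,\bar g,\tilde g$, obtaining $r_m,\bar r_m,\tilde r_m$. As in (4.2), all residuals are $O(H^2)$. Lemma 4.1(ii) and (4.5) give, on $Q_m$,

$$
|r_m-\bar r_m|\le CH^{2+2s},\qquad|r_m-\tilde r_m|\le CH^{2+s}.
$$

Lemma 4.2(a) with $\bar h=1$ gives $\tilde r_m-1=O(H^{2m})$. Hence $\bar r_m-1=O(H^{2+s})$. Also, $\bar r_m$ is $q$ divided by the product of the $m$ functions $\bar\theta_0$. By Lemma 4.2(b), $|D^l\bar r_m|\le C_lH^{-l}$ for all $l$.

Now run the next $m'$ stages with $\tilde g$, starting from $\bar r_m$, and call the results $r_j^\dagger$. By Lemma 4.1(i), their residuals are $O(H^{2+s})$. Lemma 4.1(ii) and (4.5) then give $|r_j-r_j^\dagger|\le CH^{2+2s}$ on $Q_j$. On the other hand, Lemma 4.2(a) with $\bar h=H$ gives

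$$
|r^\dagger_{m+m'}-1|\le CH^{2\epsilon m'}\le CH^{2+2s}.
$$

Thus $r_{k-1}-1=O(H^{2+2s})$. Lemma 4.1(i) carries this bound through the last stage, and $b_n=1/r_k(0)-1$. ∎

Theorem 2.3 needs a finer expansion. From here to the end of its proof, $s\le1$ and $K$ is smooth. Let $\|e\|$ be the sum of $\sup|e|$, $\sup|\nabla e|$ and the Hölder-$s$ constant of $\nabla e$, on the cube under discussion. On cubes of bounded size,

$$
\|e\tilde e\|\le C\|e\|\|\tilde e\|,\quad\|e\|\le h^{-1-s}\|e(h\,\cdot)\|,\quad\|\mathcal K_he\|\le\|e\|,\quad|e-\mathcal K_he|\le Ch^{1+s}\|e\|.\tag{4.6}
$$

In the last two inequalities, the left side is taken on $Q$ and the right side on $Q^+$.

Let $e_x^\perp(u)$ be the residual of $u\mapsto e(x+hu)$ after a least squares affine fit with weight $K$, and put

$$
\mathcal B_h(e,w)(x)=\int K(u)\,e_x^\perp(u)\,w(x+hu)du.
$$

Adding an affine function to $e$ leaves $\mathcal B_h$ unchanged. After the substitution $x=hv$, $x+hu=hy$, all derivatives in $v$ fall on $K$ and $U$. Hence, if $e$ is within $\Lambda$ of an affine function on $Q^+$,

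$$
|D^m\mathcal B_h(e,w)|\le C_m\Lambda h^{-m}\sup_{Q^+}|w|\quad\text{on }Q,\qquad m\ge0.\tag{4.7}
$$

**Lemma 4.3.** *In the setting of Lemma* 4.1, *let $g\in\mathcal H^s$. Suppose that $r$ has a bounded Lipschitz constant and is within $\Lambda$ of an affine function on $Q^+$, where $h,\Lambda\to0$. Put $w(z)=g(0,z)r(0)/\{g_0r(z)\}-1$. Then $\sup_{Q^+}|w|\le Ch^s$, and on $Q$*

$$
\theta_0=\mathcal K_hr+\mathcal B_h(r,w)+\nu,\qquad\|\nu(h\,\cdot)\|\le C\Lambda(h^{2s}+\Lambda^s).
$$

**Proof.** The bound on $w$ is immediate. Write $r(hy)=\ell(y)+\Lambda a(y)$, with $\ell$ affine and $|a|\le1$. Define $\vartheta(v)$ by

$$
\theta(hv)'U(y-v)=\ell(y)+\Lambda\vartheta(v)'U(y-v).
$$

It is bounded by Lemma 4.1(i). Since $g\in\mathcal H^s$,

$$
\frac{r(0)}{g_0\Lambda}\,\Gamma\Big(\frac{\Lambda\xi}{r(z)},z\Big)=\xi+w(z)\xi+\Lambda^sR(\xi,z),
$$

where $R(\cdot,z)$ is bounded in $\mathcal H^{1+s}$ on bounded sets, uniformly in $z$ and $\Lambda$. Put $\vartheta^\circ(v)=\Sigma^{-1}\int J(y-v)a(y)dy$. Then (4.1) reads

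$$
\vartheta=\vartheta^\circ(v)-\Sigma^{-1}\int J(y-v)\{w(hy)\xi+\Lambda^sR(\xi,hy)\}dy,\qquad\xi=\vartheta'U(y-v)-a(y).\tag{4.8}
$$

As functions of $(v,\vartheta)$ on bounded sets, the three terms on the right have $\mathcal H^{1+s}$ norms $O(1)$, $O(h^s)$ and $O(\Lambda^s)$. Implicit differentiation gives $\|\vartheta\|\le C$. Substituting back gives $\|\vartheta-\vartheta^\circ\|\le C(h^s+\Lambda^s)$.

The term containing $w$ is affine in $\vartheta$. Replacing $\vartheta$ by $\vartheta^\circ$ there changes it by $O(h^{2s}+h^s\Lambda^s)$ in norm. Now take the first coordinate of (4.8), multiply by $\Lambda$, and use $\ell(v)+\Lambda\vartheta_0^\circ(v)=\mathcal K_hr(hv)$. ∎

**Proof of Theorem 2.3.** Put $e_j=r_j-1$.

*The first stage.* Apply Lemma 4.3 with $r=q$ and $\Lambda=Ch_1^2$, and let $\lambda=\mathcal B_{h_1}(q,w)$. By (4.7),

$$
|D^m\lambda|\le C_mh_1^{2+s-m},\qquad\|\lambda\|\le Ch_1.\tag{4.9}
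$$

We also have $\|\nu\|\le Ch_1^{1+s}$ and $\|\mathcal K_{h_1}q-q\|\le Ch_1^2$. Since $p_1=\theta_0$, it follows that $\|p_1-q-\lambda\|\le Ch_1^{1+s}$.

Now $e_1=-(p_1-q)/p_1$. The function $\phi=1/p_1-1$ satisfies $\|\phi\|\le C$ and $\|\phi(h_1\cdot)\|\le Ch_1$. Hence $\|\lambda\phi\|\le Ch_1^2$ by (4.6) and (4.9). We conclude that

$$
\|e_1+\lambda\|\le Ch_1^{1+s},\qquad\|e_1\|\le Ch_1.\tag{4.10}
$$

*The later stages.* Suppose that $\|e_{j-1}\|\le Ch_1$. Apply Lemma 4.3 with $r=r_{j-1}$ and $\Lambda=Ch_1h_j^{1+s}$. With (4.7), it gives

$$
r_{j-1}-\theta_0=(I-\mathcal K_{h_j})e_{j-1}+\nu_j,\qquad\|\nu_j(h_j\cdot)\|\le Ch_1h_j^{1+2s}.
$$

By (4.6), $r_{j-1}-\theta_0$ has norm $O(h_1)$ and supremum $O(h_1h_j^{1+s})$. It follows that $\|1/\theta_0-1\|\le Ch_1$. Since $e_j=(r_{j-1}-\theta_0)/\theta_0$, we obtain

$$
e_j=(I-\mathcal K_{h_j})e_{j-1}+\varepsilon_j,\qquad\|\varepsilon_j\|\le Ch_1^{1+s},\qquad\sup|\varepsilon_j|\le C(h_1h_j)^{1+s}.\tag{4.11}
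$$

In particular $\|e_j\|\le Ch_1$, so (4.11) holds for all $j\ge2$.

Iterate (4.11). The errors $e_1+\lambda,\varepsilon_2,\dots,\varepsilon_{k-1}$ keep norm $O(h_1^{1+s})$ until the last operator $I-\mathcal K_{h_k}$, which reduces them to $O(B_{2n})$ pointwise. Hence

$$
e_k(0)=-\Big[\prod_{j=2}^k(I-\mathcal K_{h_j})\lambda\Big](0)+O(B_{2n}).\tag{4.12}
$$

The operators commute with differentiation, and $|(I-\mathcal K_h)e|\le Ch^2\sup|D^2e|$. By (4.9), the first term of (4.12) is $O(B_{1n})$. The upper bound follows because $b_n=-e_k(0)\{1+o(1)\}$.

*The lower bound.* If $B_{1n}=O(B_{2n})$, use Theorem 2.2(i). Otherwise, construct DGP 3 along a subsequence on which $B_{1n}/B_{2n}\to\infty$. As before we may take $d=1$. At the first stage $w=w_0$ and, with $H=h_1$,

$$
\lambda(x)=H^2\int\kappa(u)(u^2-\mu_2)\,w_0(x+Hu)du.
$$

By (4.7), the remainder in (3.2) contributes $o(B_{1n})$ to (4.12). The main term in (3.2) contributes $c_2H^{2+s}\cos(x/H)$ to $\lambda$, where

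$$
c_2=-\int\kappa(u)(u^2-\mu_2)\cos u\,du.
$$

This constant is positive because $\cos u$ is strictly decreasing in $u^2$ on $[-1,1]$. The operator $I-\mathcal K_{h_j}$ multiplies $\cos(x/H)$ by

$$
\int\kappa(u)\{1-\cos(uh_j/H)\}du\ge c(h_j/H)^2.
$$

Thus (4.12) gives $|b_n|\ge cB_{1n}\ge cB_n/2$ along the subsequence. ∎

**Proof of Theorem 2.1.** Put $N_j=nh_j^d$ and $\psi_t=\tau-1(Y_t\le q(X_t))$. We use two inequalities.

First, let $V$ depend on the observations up to time $t$, and let $V'$ depend on observation $t+i$. Suppose that $|V|\le1(|X_t|\le Ch)$ and $|V'|\le1(|X_{t+i}|\le Ch)$. Assumption A1(i) and the covariance inequality for bounded mixing variables give

$$
|\operatorname{Cov}(V,V')|\le C\min(h^{2d},e^{-ci}).\tag{4.13}
$$

The sum of these bounds over $i\ge1$ is $o(h^d)$.

Second, we use Theorem 2 of Merlevède, Peligrad and Rio (2009). If $\{V_t\}$ is stationary, centered, bounded by $M$, and mixing at the rate in A1(i), then

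$$
P\Big(\Big|\sum_{t=1}^nV_t\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{n\bar v^2+M^2+yM\log^2n}\Big),\tag{4.14}
$$

where $\bar v^2=\operatorname{Var}V_1+2\sum_{i\ge1}|\operatorname{Cov}(V_1,V_{1+i})|$ and $c$ depends only on the mixing rate.

*Step 1: the linear terms.* Let

$$
W_j(v)=N_j^{-1/2}\sum_t\psi_tJ(X_t/h_j-v).
$$

By A2 and (4.13), every weak derivative of $W_j$ of order at most one in each coordinate has mean zero and bounded variance. Their $L^2$ norms on any fixed cube are therefore $O_P(1)$. Applying the one-dimensional Sobolev inequality in each coordinate shows that $W_j$ is $O_P(1)$ in $\mathcal H^{1/2}$ on that cube.

Let $A_j(x)$ be the first coordinate of $g_0^{-1}N_j^{-1/2}W_j(x/h_j)$, and define

$$
Z_0=0,\qquad Z_j=(I-\mathcal K_{h_j})Z_{j-1}+A_j.
$$

We prove by induction that

$$
\sup_{Q_j}|\widehat q_j-p_j-Z_j|=o_P(N_j^{-1/2}).\tag{4.15}
$$

Fix $j$ and write $h=h_j$, $N=N_j$, $p=p_{j-1}$ and $y_t=X_t/h$. Define $\widehat\zeta$ by $\widehat q_{j-1}(hy)=p(hy)\{1+N^{-1/2}\widehat\zeta(y)\}$, and put $\zeta^*(y)=N^{1/2}Z_{j-1}(hy)$. Both vanish if $j=1$. Since the bandwidths are nonincreasing, $\zeta^*$ is $O_P(1)$ in $\mathcal H^{1/2}$. The induction hypothesis gives $\widehat\zeta=\zeta^*+o_P(1)$ uniformly on $Q^+/h$.

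*Step 2: expansion of the score.* For $v\in Q/h$, $\Delta\in\mathbb R^{d+1}$ and a function $\zeta$, put

$$
m(y)=p(hy)\{1+N^{-1/2}\zeta(y)\}\{\theta(hv)+N^{-1/2}\Delta\}'U(y-v),
$$

$$
D_t=\{1(Y_t\le q(X_t))-1(Y_t\le m(y_t))\}J(y_t-v).
$$

We claim that for $\zeta=\widehat\zeta$, uniformly in $v$ and in bounded $\Delta$,

$$
N^{-1/2}\sum_tD_t=-g_0\int J(u)\zeta^*(v+u)du-g_0\Sigma\Delta+o_P(1).\tag{4.16}
$$

Fix $\epsilon>0$. By the Arzelà–Ascoli theorem there is a finite set of continuous functions such that, with probability at least $1-\epsilon$, both $\widehat\zeta$ and $\zeta^*$ are within $\epsilon$ of one member. Divide the range of $(v,\Delta)$ into $O(n^C)$ cells, on each of which $v$, $\Delta$ and $\theta(hv)$ vary by at most $1/n$, and pick a point in each cell. Mark quantities evaluated at such a point and such a member by a circle.

On that event, the matching representative satisfies $|m-m^\circ|\le2\epsilon N^{-1/2}$. Hence

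$$
|D_t-D_t^\circ|\le C\bar D_t+C/n,\qquad\bar D_t=1\{X_t\in Q^+,\ |Y_t-m^\circ(y_t)|\le2\epsilon N^{-1/2}\}.
$$

Here $nN^{-1/2}E\bar D_t\le C\epsilon$, with $C$ independent of $\epsilon$.

By (4.2), the bounded variables $D_t^\circ$ and $\bar D_t$ are nonzero with probability $O(h^d\epsilon_n)$, where $\epsilon_n=h_1^2+N^{-1/2}$. Their lag-$i$ covariances are thus $O(\min(h^d\epsilon_n,e^{-ci}))$, and $n\bar v^2=O(N\epsilon_n\log n)$. By (4.14), each centered sum exceeds $\epsilon N^{1/2}$ in absolute value with probability at most

$$
C\exp\Big(-\frac{c_\epsilon}{\epsilon_n\log n+N^{-1/2}\log^2n}\Big).
$$

By A3 this is smaller than every negative power of $n$, so a union bound covers all representatives.

It remains to compute the means. At a representative,

$$
nN^{-1/2}ED_t^\circ=-N^{1/2}\int J(y-v^\circ)\,\Gamma\Big(\frac{m^\circ(y)}{q(hy)}-1,\,hy\Big)dy,
$$

and, uniformly,

$$
\frac{m^\circ(y)}{q(hy)}-1=\xi_{hv^\circ}(hy)+N^{-1/2}\{\zeta^\circ(y)+\Delta^{\circ\prime}U(y-v^\circ)+o(1)\}.
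$$

By (4.1) and the continuity of $g$, the mean equals $-g_0\int J(u)\zeta^\circ(v^\circ+u)du-g_0\Sigma\Delta^\circ+o(1)$. Letting $\epsilon\downarrow0$ proves (4.16).

*Step 3: the minimizer.* We use the monotonicity argument familiar from Koenker and Zhao (1996). Divide (2.1) by $\widehat q_{j-1}(x)$ and write its coefficients as $\theta(hv)+N^{-1/2}\Delta$. The objective is convex in $\Delta$. Up to a positive factor, it has subgradient $-W_j(v)-N^{-1/2}\sum_tD_t$.

By (4.16), this subgradient equals $g_0\Sigma\{\Delta-\Delta^*(v)\}+o_P(1)$, where

$$
\Delta^*(v)=\Sigma^{-1}\Big\{g_0^{-1}W_j(v)-\int J(u)\zeta^*(v+u)du\Big\}
$$

is $O_P(1)$ uniformly in $v$. With probability tending to one, the subgradient points outward on the sphere of any fixed radius around $\Delta^*(v)$, for all $v$. Every minimizer is therefore $\Delta^*(v)+o_P(1)$, uniformly in $v$. Hence

$$
\widehat q_j(hv)=p_j(hv)+N^{-1/2}\{\zeta^*(v)+\Delta_0^*(v)+o_P(1)\},
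$$

which is (4.15).

*Step 4: normality.* We have $Z_k=\sum_i\prod_{j>i}(I-\mathcal K_{h_j})A_i$. The terms with $\varrho_i=0$ are $O_P(N_i^{-1/2})=o_P(N_k^{-1/2})$ at the origin. The other terms give

$$
N_k^{1/2}Z_k(0)=\sum_tV_t+o_P(1),\qquad V_t=g_0^{-1}N_k^{-1/2}\psi_tL_n(X_t/h_k),
$$

where the $L_n$ are supported in a fixed cube and converge uniformly to $L$.

We compare with independent summands by telescoping, in the spirit of Rio (1995). Fix $a\in\mathbb R$, and put $\omega_t=e^{\mathrm iaV_t}-1$ and $\Pi_t=\prod_{u\le t}e^{\mathrm iaV_u}$. Then $\Pi_{t-1}=1+\sum_{u<t}\omega_u\Pi_{u-1}$. By (4.13),

$$
\big|E\Pi_n-(Ee^{\mathrm iaV_1})^n\big|\le\sum_{u<t\le n}|\operatorname{Cov}(\omega_t,\omega_u\Pi_{u-1})|\le nN_k^{-1}o(h_k^d)\to0.
$$

The $V_t$ are centered and $O(N_k^{-1/2})$, and $nEV_1^2\to\sigma^2\int L^2$. Lindeberg's theorem and (4.15) complete the proof. ∎

**Proof of Corollary 2.4.** Let $\gamma=2s+2$ in part (i) and $\gamma=\gamma_k$ in part (ii).

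We first check that $B_n\ge h_k^{\gamma_k}$ in part (ii). For $k=2$, $B_{1n}=h_1^sh_2^2\ge h_2^{2+s}$. For $k\ge3$,

$$
B_n\ge h_1^{4+s-2k}h_k^{2k-2}+(h_1h_k)^{1+s}.
$$

The first term decreases in $h_1$ and the second increases. Both equal $h_k^{\gamma_k}$ at $h_1=h_k^{1-s/(2k-3)}$.

Theorem 2.2(i) or Theorem 2.3 now supplies a process and a subsequence with $|b_n|\ge ch_k^\gamma$. Pass to a further subsequence on which the bandwidth ratios converge. By Theorem 2.1, with probability bounded away from zero, $\widehat q_k(0)-q(0)-b_n$ has the sign of $b_n$ and absolute value at least $(nh_k^d)^{-1/2}$. On that event,

$$
|\widehat q_k(0)-q(0)|\ge ch_k^\gamma+(nh_k^d)^{-1/2}\ge c'n^{-\pi(\gamma)}.
$$

For the converse, take $h_k=n^{-(1-2a)/d}$. Then $n^ah_k^{\gamma'}$ tends to zero at a polynomial rate whenever $\gamma'>0$ and $a<\pi(\gamma')$. In part (i), apply Theorem 2.2(ii) with such a $\gamma'<2s+2$.

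In part (ii), take $h_1=h_2\log n$ if $k=2$. If $k\ge3$, take $h_1=h_k^{1-s/(2k-3)}$ and $h_2=\dots=h_{k-1}=h_k\log n$. Then $B_n=O(h_k^{\gamma_k}\log^{2k}n)$.

In every case A3 holds, $h_k/h_{k-1}\to0$, and $nh_k^db_n^2\to0$. Theorem 2.1 gives (2.2). ∎
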